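# Covariance change tests for functional time series with almost as many principal components as observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stoehr, Aston and Kirch test a functional time series for covariance stationarity by applying CUSUM statistics to the products of $d$ estimated principal component scores. Their limit theorem needs a fixed $d$, separated eigenvalues and a consistent estimator of the long-run covariance of the products. We derive the null distribution for $d\le n^{1-\epsilon}$, where $n$ is the sample size, so that there may be nearly $n^2$ products. The exponent is optimal. The series may be nonlinear and non-Gaussian, the components are estimated from the sample under test, and no long-run covariance matrix is estimated. If the cut-off is slightly randomized, the eigenvalues need not be separated. We also prove the validity of a block multiplier bootstrap. In exchange we assume moments of all orders and geometrically decaying dependence.

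**Keywords:** change point analysis, covariance operator, functional time series, increasing dimension, principal components, bootstrap

## 1 Introduction

Connectivity studies based on resting state fMRI estimate a single covariance structure from a whole scan. This makes sense only if the structure stays the same while the scan is recorded. Following the work of Aston and Kirch [1] on the mean, Stoehr, Aston and Kirch [19] check this by projecting the images on $d$ estimated principal components and applying the CUSUM test of Aue et al. [2] to the $d(d+1)/2$ score products. Their Theorem 1 gives a sum of Brownian bridge functionals as the null limit. It requires a fixed $d$, distinct leading eigenvalues and a consistent estimator of the long-run covariance of the products. These requirements keep $d$ small, although a change outside the retained components is invisible. As they point out, 27 components already give 378 products, while their scans have 225 images.

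Much subsequent work avoids principal components. Fully functional covariance tests are studied in [11, 13, 18], and ridge-weighted tests for the mean in [15, 23]. Changes in individual eigenvalues and eigenfunctions are treated in [6], and high-dimensional covariance matrices, without a principal component step, in [7]. An increasing number of estimated components is allowed in [8] for the mean. For covariances, the closest result we know is due to Zhou, Yang and Yao [24], who compare two samples of independent, possibly discretely observed curves. For regularly spaced eigenvalues of order $j^{-a}$, $a>1$, they admit $o(n^{1/(2a+2)})$ components without standardization, and about $n^{1/(2a+6)}$ with standardization and sample splitting. For such spectra, even the refined perturbation expansions of eigenfunctions in [14, 21] stop near the index $\sqrt n$.

We extend the limit theorem of [19] to $d\le n^{1-\epsilon}$ for dependent data. After an explicit centering, the statistics behave as if the projection had been estimated from an independent sample, whether or not the estimated eigenfunctions are close to the true ones.

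For independent observations one could exploit the invariance of the sample covariance under permutations. Our substitute for time series is a switching identity (Lemma 4). We cross two stretches of the series at $\ell$ places, so that the law of the result depends only on the parity of the number of crossings. The effect of cutting out a piece of the series then becomes a mixed difference of order $\ell$, which is smaller than any given power of $n$ when $\ell$ is large. First-order comparisons with cut time series are used for predictive inference in [3, 12], and signed exchanges of path tails are familiar from [9]. The weighted perturbation norm follows [14, 21]. The leave-out and continuity arguments are adapted from random matrix theory [4].

Section 2 introduces the model and the statistics and states the results. Section 3 discusses their limitations. All proofs are in the supplementary material.

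## 2 Testing for covariance changes with many components

### 2.1 Change point model

We observe $X_t=\mu+Y_t$, $1\le t\le n$, in a separable real Hilbert space such as $\mathcal L^2(\mathcal Z)$. Under the null hypothesis $H_0$, the process $\{Y_t\}$ is centered and stationary. Its covariance operator $C$ has summable eigenvalues $\lambda_1\ge\lambda_2\ge\dots$ and eigenfunctions $v_j$. The process may depend on $n$, but the constants in the assumptions may not. We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable.

**Assumption 1.** $Y_t=f(e_t,e_{t-1},\dots)$ with i.i.d. innovations $e_t$. Let $Y_t^{[h]}$ arise by replacing $e_{t-h},e_{t-h-1},\dots$ with independent copies. For every $q\ge2$ there is a constant $c_q$ such that, for all $v$ and $h\geq1$,
$$\|\langle Y_0,v\rangle\|_q\le c_q\|C^{1/2}v\|,\qquad \|\langle Y_0-Y_0^{[h]},v\rangle\|_q\le c_qe^{-h/c_q}\|C^{1/2}v\|.$$

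This strengthens the $L^4_m$-approximability [10] used in [19]. It measures each direction against its own variance, because the statistics standardize components with very small variances. Different scores need not be independent.

Under the alternative, $Y_t=Y_t^{(2)}$ for $\theta_1n<t\le\theta_2n$ and $Y_t=Y_t^{(1)}$ otherwise, with fixed $0<\theta_1<\theta_2\le1$. The two processes have covariance operators $C^{(1)}$ and $C^{(1)}+\delta$. The case $\theta_2=1$ is the at most one change (AMOC) alternative, and $\theta_2<1$ is the epidemic one.

### 2.2 Dimension reduction

**Assumption 2.** For fixed $\epsilon\in(0,1)$ and $c$, the target dimension $d=d_n$ satisfies
$$1\le d\le n^{1-\epsilon},\qquad \lambda_d>0,\qquad \sum_{j>d}\lambda_j\le c\,d\,\lambda_d .$$

The last condition holds if $\lambda_j\asymp j^{-a}$ with $a>1$, if $\lambda_j\asymp e^{-aj}$, or if the process and $d$ are fixed. It allows ties.

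Let $\hat\lambda_j$ and $\hat v_j$ be the eigenvalues and eigenfunctions of the empirical covariance operator $\hat C$. We retain $\hat d$ components by one of two rules.

* **Rule A.** Take $\hat d=d$.
* **Rule B.** Fix $u_0\in[1/2,1)$, for instance $u_0=0.99$. Draw $u$ uniformly from $[u_0,1]$, independently of the data, and take $\hat d=\#\{j:\hat\lambda_j>u\hat\lambda_d\}$.

Rule B adds the components that are nearly tied with the $d$th one, and it needs no further spectral condition. For Rule A we use an observable version of the relative rank of [14],
$$\hat\rho=\sum_j\frac{\hat\lambda_j}{|\hat\lambda_j-\hat\tau|},\qquad \hat\tau=\frac{\hat\lambda_d+\hat\lambda_{d+1}}2 .$$
For eigenvalues spaced like $j^{-a}$, this sum is of order $d\log d$. In the setting of [19] it is $O_P(1)$.

### 2.3 Test statistics and their properties

Let $\hat\eta_t=(\langle X_t-\overline X_n,\hat v_j\rangle)_{j\le\hat d}$ and $\hat{\mathfrak d}=\hat d(\hat d+1)/2$. With $b_k(t)=1_{\{t\le k\}}-k/n$, put
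$$S_k=\frac1{\sqrt n}\sum_{t=1}^nb_k(t)\operatorname{vech}[\hat\eta_t\hat\eta_t^T],\qquad \hat D_n=\operatorname{diag}(2\hat\lambda_1^2,\hat\lambda_1\hat\lambda_2,\dots,2\hat\lambda_{\hat d}^2).$$
The matrix $\hat D_n$ is the estimator for independent Gaussian scores from [16] and [19, (2.6)]. We do not assume that it is correctly specified. The statistics are
$$\Omega_n=\frac1n\sum_{k=1}^nS_k^T\hat D_n^{-1}S_k,\qquad \Omega_n^{ep}=\frac1{n^2}\sum_{k_1<k_2}(S_{k_2}-S_{k_1})^T\hat D_n^{-1}(S_{k_2}-S_{k_1}).$$
(The arXiv version of [19] prints $1/n$ in $\Omega_n^{ep}$, but its stated limit corresponds to $1/n^2$.)

**From now on $\Omega_n$ stands for either statistic.** Let $B_l$ be independent Brownian bridges, independent of everything else. In the AMOC case and the epidemic case, respectively, put
$$\nu=\tfrac16,\quad \xi_l=\int_0^1B_l^2(x)\,dx-\nu,\qquad\qquad \nu=\tfrac1{12},\quad\xi_l=\int_0^1\!\!\int_0^y(B_l(y)-B_l(x))^2dx\,dy-\nu .$$
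In terms of the standardized scores $\hat z_t=(\hat\eta_{t,j}/\hat\lambda_j^{1/2})_{j\le\hat d}$,
$$\Omega_n=\frac1n\sum_{s,t=1}^na_{st}G_{st},\qquad G_{st}=\tfrac12\big[(\hat z_s^T\hat z_t)^2-|\hat z_s|^2-|\hat z_t|^2+\hat d\,\big].$$
Here $a_{st}=n^{-1}\sum_kb_k(s)b_k(t)$ in the AMOC case, and $a_{st}=n^{-2}\sum_{k_1<k_2}(b_{k_2}-b_{k_1})(s)\,(b_{k_2}-b_{k_1})(t)$ in the epidemic case.

The statistic is of order $d^2$, while the fluctuation to be described is of order $d$, so the centering has to be accurate. As with the trimmed statistics of [22], we subtract the terms near the diagonal:
$$\hat\mu_n=\frac1n\sum_{|s-t|<K}a_{st}G_{st},\qquad\text{where }K/\log n\to\infty\text{ and }K=n^{o(1)}.$$

#### Behavior under the null hypothesis

For non-random directions $w_1,w_2,\dots$, let $\Sigma(w)$ be the long-run covariance matrix of the products $\langle Y_t,w_i\rangle\langle Y_t,w_j\rangle$, $i\le j$. Let $\kappa_1,\dots,\kappa_{\hat{\mathfrak d}}$ be the eigenvalues of $\hat D_n^{-1}\Sigma(\hat v_1,\dots,\hat v_{\hat d})$. We exclude degenerate limits by requiring
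$$d\to\infty\qquad\text{or}\qquad d^2\Big/\sum_l\kappa_l^2=O_P(1).\tag{2.1}$$
In the setting of [19], the second condition follows from the invertibility of the long-run covariance matrix.

**Theorem 1.** *Let $H_0$, Assumptions 1 and 2, and (2.1) hold. Use Rule B, or use Rule A and suppose that $\mathbb P(\hat\rho\le n^{1-\epsilon})\to1$. Then*
$$\sup_{z\in\mathbb R,\ \mathcal I\subset\mathbb N}\Big|\mathbb P\big(\Omega_n-\hat\mu_n\le z,\ \hat d\in\mathcal I\big)-\mathbb P\Big(\sum_{l=1}^{\hat{\mathfrak d}}\kappa_l\xi_l\le z,\ \hat d\in\mathcal I\Big)\Big|\to0 .$$

If $\hat D_n$ is correct up to a scalar factor, the critical values of [19] can be used unchanged. Put $\hat\kappa=\hat\mu_n/(\nu\hat{\mathfrak d})$. Then $\Omega_n/\hat\kappa$ is the statistic of [19] with the long-run covariance estimator $\hat\Sigma_n=\hat\kappa\hat D_n$. Let $F_j$ be the distribution function of $\sum_{l\le j}(\xi_l+\nu)$, which is their limit for $j$ products.

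**Corollary 1.** *In the situation of Theorem 1, suppose that $\sum_l(\kappa_l-\kappa)^2=o_P(d^2)$ for a constant $\kappa>0$. Then $F_{\hat{\mathfrak d}}(\Omega_n/\hat\kappa)$ converges in distribution to the uniform law on $[0,1]$.*

**Example 1** (Independent score processes). Let $Y_t=\sum_j\lambda_j^{1/2}z_{t,j}v_j$, where the processes $\{z_{t,j}\}_t$ are independent copies of a fixed scalar process with unit variance that satisfies Assumption 1. If $d\to\infty$, or if this process is Gaussian, the condition of Corollary 1 holds with $\kappa=\sum_h\operatorname{Cov}(z_{0,1},z_{h,1})^2$.

**Example 2** (The exponent is optimal). Let the $Y_t$ be independent standard normal vectors in $\mathbb R^{n-1}$, and let $d=n-1$. Under either rule $\hat z_s^T\hat z_t=n1_{\{s=t\}}-1$, so $\Omega_n-\hat\mu_n$ is not random. Hence Theorem 1 is false for $\epsilon=0$.

**Example 3** (Spurious components). Let $Y_t=e_t-e_{t-1}$ with standard normal $e_t\in\mathbb R^p$. Let $n$ be even, and use Rule A with $d=1$. As $p\to\infty$, the matrix $(\langle Y_s,Y_t\rangle/p)$ tends to the tridiagonal matrix with entries $-1,2,-1$. Its leading eigenvector $((-1)^t\sin\frac{\pi t}{n+1})_t$ is simple and has mean zero. If $p$ grows fast enough with $n$, it follows that $\hat z_t^2=2\sin^2(\pi t/n)+o_P(1)$ uniformly in $t$. The AMOC statistic then satisfies $\Omega_n/n\to1/(16\pi^2)$ in probability, while $\hat\mu_n=O_P(K)$. So under dependence the conditions on the spectrum cannot all be dropped, even for one component.

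#### Behavior under the alternative

**Proposition 1.** *Let $Y^{(1)}$ and $Y^{(2)}$ satisfy Assumption 1, and let $C=C^{(1)}+(\theta_2-\theta_1)\delta$ satisfy Assumption 2. Use either rule. Suppose that, for some $\gamma>0$ and with probability tending to one,*
$$\hat\Delta^2:=\sum_{i,j\le\hat d}\frac{\langle\hat v_i,\delta\hat v_j\rangle^2}{\hat\lambda_i\hat\lambda_j}\ge n^{\gamma-1}d^2 .$$
*Then $(\Omega_n-\hat\mu_n)/(n^{\gamma/2}d^2)\to\infty$ in probability.*

For $\gamma<\epsilon$ the bound is $o(d)$. Relative changes of a fixed size in a vanishing fraction of the retained directions therefore suffice, however small their variances are.

### 2.4 Resampling

In general the $\kappa_l$ are unknown, and we use a blockwise wild bootstrap (cf. [17]). Split $\{1,\dots,n\}$ into consecutive blocks of length $K$, the last one possibly shorter. For $b=1,\dots,N$, give each block an independent symmetric sign, and let $w_t^b$ be the sign of the block containing $t$. With $w_t^0=1$, put
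$$U_b=\frac1n\sum_{|s-t|\ge K}a_{st}w_s^bw_t^bG_{st},\qquad \hat p=\frac{1+\#\{1\le b\le N:U_b\ge U_0\}}{N+1}.$$
Thus $U_0=\Omega_n-\hat\mu_n$. The principal components are computed only once.

**Theorem 2.** *Fix $N$ and $\alpha\in(0,1)$.*

*(a) Under the conditions of Theorem 1, $\mathbb P(\hat p\le\alpha)\to\lfloor\alpha(N+1)\rfloor/(N+1)$.*

*(b) Under $H_0$, Assumptions 1 and 2, and (2.1), Rule A always satisfies $\limsup\mathbb P(\hat p\le\alpha,\ \hat\rho\le n^{1-\epsilon})\le\alpha$.*

*(c) Under the conditions of Proposition 1, $\mathbb P(\hat p=1/(N+1))\to1$.*

## 3 Concluding remarks

Projection tests for covariance stationarity can be calibrated with far more score products than observations. We have paid for this with stronger moment and dependence conditions and with a specific weight matrix. For fixed $d$, the theorem of [19] therefore still covers cases that ours does not.

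We have not determined when the condition on $\hat\rho$ holds automatically under Rule A, and we do not claim that the rate in Proposition 1 is optimal. Separable estimates of the projection basis, max-type statistics and finite sample performance remain to be studied.

## References

1. J. A. D. Aston, C. Kirch. Evaluating stationarity via change-point alternatives with applications to fMRI data. *Ann. Appl. Stat.* 6, 2012.
2. A. Aue, S. Hörmann, L. Horváth, M. Reimherr. Break detection in the covariance structure of multivariate time series models. *Ann. Statist.* 37, 2009.
3. R. F. Barber, A. Pananjady. Predictive inference for time series: why is split conformal effective despite temporal dependence? arXiv:2510.02471.
4. F. Benaych-Georges, A. Knowles. Lectures on the local semicircle law for Wigner matrices. arXiv:1601.04055.
5. A. Carbery, J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* 8, 2001.
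6. H. Dette, T. Kutta. Detecting structural breaks in eigensystems of functional time series. *Electron. J. Stat.* 15, 2021.
7. N. Dörnemann, H. Dette. Eigenvalue statistics for change-point detection in covariance matrices. arXiv:2409.15588.
8. S. Fremdt, L. Horváth, P. Kokoszka, J. Steinebach. Functional data analysis with increasing number of projections. *J. Multivariate Anal.* 124, 2014.
9. I. Gessel, G. Viennot. Binomial determinants, paths, and hook length formulae. *Adv. Math.* 58, 1985.
10. S. Hörmann, P. Kokoszka. Weakly dependent functional data. *Ann. Statist.* 38, 2010.
11. L. Horváth, G. Rice, Y. Zhao. Change point analysis of covariance functions: a weighted cumulative sum approach. *J. Multivariate Anal.* 189, 2022.
12. H. Jiang, R. F. Barber, A. Pananjady, Y. Xie. Leave a window out: modifying the jackknife for predictive inference in time series. arXiv:2605.30292.
13. S. Jiao, R. Frostig, H. Ombao. Break point detection for functional covariance. *Scand. J. Stat.* 50, 2023.
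14. M. Jirak, M. Wahl. Relative perturbation bounds with applications to empirical covariance operators. arXiv:1802.02869.
15. C. Kirch, H. Ranošová, M. Wendler. Fully functional weighted testing for abrupt and gradual location changes in functional time series. arXiv:2601.16058.
16. V. Panaretos, D. Kraus, J. Maddocks. Second-order comparison of Gaussian random functions and the geometry of DNA minicircles. *J. Amer. Statist. Assoc.* 105, 2010.
17. X. Shao. A bootstrap-assisted spectral test of white noise under unknown dependence. *J. Econometrics* 162, 2011.
18. O. Sharipov, M. Wendler. Bootstrapping covariance operators of functional time series. *J. Nonparametr. Stat.* 32, 2020.
19. C. Stoehr, J. A. D. Aston, C. Kirch. Detecting changes in the covariance structure of functional time series with application to fMRI data. arXiv:1903.00288.
20. J. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* 8, 2015.
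21. M. Wahl. On the perturbation series for eigenvalues and eigenprojections. arXiv:1910.08460.
22. R. Wang, C. Zhu, S. Volgushev, X. Shao. Inference for change points in high-dimensional data via selfnormalization. *Ann. Statist.* 50, 2022.
23. P. Zhao, L. Feng. Adaptive ridge-regularized Hotelling change-point tests for functional data. arXiv:2607.16976.
24. Y. Zhou, J. Yang, F. Yao. Covariance test for discretely observed functional data: when and how it works? arXiv:2507.04962.

# Supplementary material

## A Proofs

### A.1 Preliminaries

By invariance we take $\mu=0$ and $\lambda_d=1$. Put
$$W=(C+I)^{-1/2},\qquad L=n^{1-\epsilon/2}.$$
Assumption 2 gives $\operatorname{tr}(WCW)\le cd$. Constants $c$ may change from line to line and may depend on fixed parameters, but not on $n$.

An event is *overwhelming* if its complement has probability $O(n^{-A})$ for every $A$. We write $x\prec y$ if $\{|x|\le n^\gamma y\}$ is overwhelming for every $\gamma>0$, uniformly in all suppressed indices. This relation absorbs powers of $K$ and permits union bounds over polynomially many events.

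Assumption 1 and Minkowski's inequality give, for a non-random operator $F$,
$$\big\|\,\|FY_0\|\,\big\|_q\le c_q\|FC^{1/2}\|_{HS}.\tag{A.1}$$
Hence $\|FY_0\|\prec\|FC^{1/2}\|_{HS}$ whenever $F$ is independent of $Y_0$.

**Finite memory.** Choose $m$ with $m/\log n\to\infty$ and $K/m\to\infty$, and put
$$Z_t=\mathbb E[Y_t\mid e_t,\dots,e_{t-m+1}]=f_m(e_t,\dots,e_{t-m+1}).$$
By Jensen's inequality, $Z_t$ satisfies the first bound of Assumption 1, and $Y_t-Z_t$ satisfies the second with $h=m$. Let $C_m\preceq C$ be the covariance operator of $Z_0$. For every $A$,
$$\|W(Y_t-Z_t)\|\prec n^{-A},\qquad \|W(C-C_m)W\|=O(n^{-A}).\tag{A.2}$$

A *local vector* is $f_m$ evaluated at $m$ distinct, non-randomly chosen members of an i.i.d. family containing the $e_t$. A *local sample* consists of $n$ local vectors that use each innovation at most $m$ times. Up to $K^2$ of them, at non-random positions, may then be replaced by zero.

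A sample $Z$ has mean $\bar Z$ and empirical covariance operator $H(Z)$. If $Z^\circ$ arises from $Z$ by setting the members with index in $J$ to zero, then
$$H(Z)-H(Z^\circ)=\frac1n\sum_{t\in J}\big(Z_t\otimes Z_t-Z_t\otimes\bar Z-\bar Z^\circ\otimes Z_t\big).\tag{A.3}$$

**Spectral notation.** For $\tau\in[1/4,2]$ and $H\succeq0$ of finite rank, let
$$Q_\tau(H)=H^{-1}1_{\{H>\tau\}},\qquad \Gamma_\tau(H)=\operatorname{tr}\big(C|H-\tau|^{-1}\big),$$
with $\Gamma_\tau(H)=\infty$ if $\tau$ is an eigenvalue. Let $\mathcal G$ be the set of such $H$ with $\|W(H-C)W\|\le1/20$.

For $H\in\mathcal G$ we have $\frac{19}{20}(C+I)\preceq H+I\preceq\frac{21}{20}(C+I)$. So the $d$th eigenvalue of $H$ lies in $[0.9,1.1]$, and $\operatorname{tr}(C(H+I)^{-1})\le cd$. A unit eigenvector $v$ with eigenvalue $x\ge1/8$ satisfies $\langle v,Cv\rangle\asymp x+1$, so there are at most $cd$ such eigenvalues. Consequently
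$$\operatorname{rank}Q_\tau(H)\le cd,\quad \|W^{-1}Q_\tau(H)W^{-1}\|\le c,\quad \Gamma_\tau(H)\le cd+c\sum_{x\in[1/8,4]}\frac1{|x-\tau|},\tag{A.4}$$
where the sum is over the eigenvalues of $H$.

If moreover $\Gamma_\tau(H)\le n$, the spectrum is at distance at least $1/(cn)$ from $\tau$. Since $|x-\tau e^{i\varphi}|^2=(x-\tau)^2+4x\tau\sin^2(\varphi/2)$, every $x$ in the spectrum then satisfies
$$|x-\tau e^{i\varphi}|\ge c^{-1}(x+1)(n^{-1}+|\varphi|),\qquad|\varphi|\le\pi.\tag{A.5}$$

### A.2 Perturbation bounds

**Lemma 1.** *Let $H\succeq0$ have finite rank, let $\eta\ge0$, and let $D=D_\eta(H)=((H-\tau)^2+\eta^2)^{1/2}$ be invertible. Let $E$ be a finite rank operator on the complexified space with $\vartheta=\|D^{-1/2}ED^{-1/2}\|_{tr}\le1/4$.*

*(a) If $E$ is self-adjoint, then for all $v$*
$$\big|\,\|D_\eta(H+E)^{-1/2}v\|-\|D^{-1/2}v\|\,\big|\le2\vartheta\|D^{-1/2}v\|.$$

*(b) Let $\eta=0$. Then $\Gamma_\tau(H+E)$ and $Q_\tau(H+E)$ extend holomorphically in $E$, with*
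$$|\Gamma_\tau(H+E)|\le(1+2\vartheta)^2\Gamma_\tau(H),\qquad \|D^{1/2}(Q_\tau(H+E)-Q_\tau(H))D^{1/2}\|\le2\vartheta,$$
*and $\|D^{1/2}Q_\tau(H+E)D^{1/2}\|\le2$. If $H+E\succeq0$, then $Q_\tau(H+E)$ and $Q_\tau(H)$ have the same rank.*

*Proof.* Write $D^{-1/2}ED^{-1/2}=F_1F_2$ with $\|F_1\|_{HS}^2=\|F_2\|_{HS}^2=\vartheta$. Let $\zeta$ be one of the points $\zeta_\omega=\tau+i\sqrt{\eta^2+\omega^2}$, $\omega\in\mathbb R$, or, if $\eta=0$, a point with $|\zeta|=\tau$. Put $R=(H-\zeta)^{-1}$ and $T=D^{1/2}RD^{1/2}$. Then $\|T\|\le1$. Hence $R'=(H+E-\zeta)^{-1}$ exists, and
$$D^{1/2}R'D^{1/2}=T-TF_1(I+F_2TF_1)^{-1}F_2T.\tag{A.6}$$
In particular, $\|(R'-R)v\|\le2\sqrt\vartheta\,\|RD^{1/2}F_1\|_{HS}\|D^{-1/2}v\|$. The spectral theorem gives $\frac1\pi\int\|R(\zeta_\omega)v\|^2d\omega=\|D^{-1/2}v\|^2$. Applying this to the columns of $D^{1/2}F_1$, we obtain
$$\frac1\pi\int\|(R'-R)(\zeta_\omega)v\|^2d\omega\le4\vartheta^2\|D^{-1/2}v\|^2.\tag{A.7}$$
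Part (a) follows by the triangle inequality in $L^2(d\omega)$.

The extensions in (b) are
$$\Gamma_\tau(H+E)=\frac1\pi\int\operatorname{tr}\big[C^{1/2}R'(\bar\zeta_\omega)R'(\zeta_\omega)C^{1/2}\big]d\omega,\qquad Q_\tau(H+E)=\frac1{2\pi}\int_{-\pi}^{\pi}R'(\tau e^{i\varphi})\,d\varphi.\tag{A.8}$$
The second formula holds because, for $x\ge0$ with $x\neq\tau$, the average of $(x-\tau e^{i\varphi})^{-1}$ equals $x^{-1}1_{\{x>\tau\}}$. The bound on $\Gamma_\tau$ follows from the Cauchy–Schwarz inequality and (A.7), applied to $E$ and $E^*$. The bounds on $Q_\tau$ follow from (A.6). The ranks agree because $\tau$ is not an eigenvalue of $H+sE$ for any $s\in[0,1]$. ∎

**Lemma 2.** *Let $Z$ be a local sample, $H=H(Z)$, and let $y$ be a local vector. Then*

*(a) $\|W\bar Z\|+\|W(H-C)W\|\prec\sqrt{d/n}$;*

*(b) $1_{\{\Gamma_\tau(H)\le3L\}}\langle y,|H-\tau|^{-1}y\rangle\prec L$.*

*Proof.* (a) Each member shares an innovation with fewer than $m^2$ others, so the sample splits into $m^2$ classes of independent vectors. The bound on the mean follows in each class from (A.1) and the Marcinkiewicz–Zygmund inequality in Hilbert space.

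For the second moments we use [20, Theorem 7.7.1], which passes to Hilbert spaces by finite-dimensional approximation. If the $A_i$ are independent, centered and self-adjoint, with $\|A_i\|\le b$ and $\sum\mathbb EA_i^2\preceq V$, then
$$\mathbb P\Big(\big\|\sum A_i\big\|>x\Big)\le8\frac{\operatorname{tr}V}{\|V\|}\exp\Big(-\frac{x^2/2}{\|V\|+bx/3}\Big)\quad\text{for }x\ge\|V\|^{1/2}+b/3 .$$
Apply this to the centered versions of $WZ_t\otimes WZ_t\,1_{\{\|WZ_t\|^2\le b\}}$, with $b=n^\gamma d$, $V=nb\,WCW$ and $x=n^\gamma\sqrt{nd}$. Here $1/2\le\|WCW\|\le1$. The truncation and the bias are negligible by (A.1) and (A.2). The members set to zero have an effect $\prec d/n$.

(b) Let $\mathcal Y$ consist of $y$ and the members of $Z$ that were not set to zero. For $v\in\mathcal Y$, set to zero the at most $m^2$ members that share an innovation with $v$. The resulting empirical covariance operator $H^v$ is independent of $v$.

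Fix $\gamma\in(0,\epsilon/4)$, and let $\eta$ run through $1,2^{-1},\dots,2^{-\lceil\log_2n\rceil}$. By (a) and (A.1), on an overwhelming event we have $H\in\mathcal G$ and, for all $v$ and $\eta$,
$$\|Wv\|^2\le n^\gamma d,\qquad \langle v,D_\eta(H^v)^{-1}v\rangle\le n^\gamma\operatorname{tr}\big(CD_\eta(H^v)^{-1}\big).$$
Suppose also that $\Gamma_\tau(H)\le3L$, and put $\Lambda_\eta=\max_{v\in\mathcal Y}\langle v,D_\eta(H)^{-1}v\rangle$.

By (A.3), the perturbation $H^v-H$ has $\vartheta\le3m^2\Lambda_\eta/n$. If $\Lambda_\eta\le8n^\gamma L$, this is $o(1)$. Lemma 1(a), applied to $v$ and to the vectors $\lambda_j^{1/2}v_j$, then improves the bound to
$$\Lambda_\eta\le(1+o(1))\,n^\gamma\operatorname{tr}\big(CD_\eta(H)^{-1}\big)\le4n^\gamma L.$$
Since $\Lambda_1\le cn^\gamma d$ and $\Lambda_{\eta/2}\le2\Lambda_\eta$, induction gives this for every $\eta$. For the last one, (A.5) yields $D_\eta(H)\preceq c|H-\tau|$. ∎

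By (A.2), part (a) also holds for $\hat C$, so $\hat\lambda_d\to1$ in probability. Under Rule B, the conditional law of $u\hat\lambda_d$ given the data therefore approaches the law of $u$ in total variation. **We may thus use the threshold $u$ in place of $u\hat\lambda_d$.** In Section A.3 we condition on $u$, and all bounds are uniform in $u$.

### A.3 Decoupling the directions from the data

We restrict attention to operators with a small $\Gamma_\tau$ by means of a smooth weight. Let $\psi$ be smooth and nonincreasing, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty]$.

* Under Rule A, put $\mathcal T=[1/4,2]\cap n^{-1}\mathbb Z$ and $\mathcal I=\{d\}$.
* Under Rule B, put $\mathcal T=\{u\}$ and let $\mathcal I$ be any non-random set of integers.

With $M=\lceil8/\epsilon\rceil$, define
$$\chi_\tau(H)=\psi\big(\Gamma_\tau(H)/L\big)1_{\{\operatorname{rank}Q_\tau(H)\in\mathcal I\}},\qquad \chi(H)=1-\psi\Big(2\sum_{\tau\in\mathcal T}\chi_\tau(H)^M\Big).$$
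Then $\chi=1$ if some $\chi_\tau=1$, and $\chi=0$ if all $\chi_\tau$ vanish. All $\tau\in\mathcal T$ with $\chi_\tau(H)>0$ give the same operator $Q_\tau(H)$, which we call $Q(H)$.

For a sample $Z$, with $Q=Q(H(Z))$, put
$$p_Z(y,y')=\langle y-\bar Z,Q(y'-\bar Z)\rangle,\qquad G_Z(y,y')=\tfrac12\big[p_Z(y,y')^2-p_Z(y,y)-p_Z(y',y')+\operatorname{rank}Q\big].$$
Thus $G_Z(Z_s,Z_t)$ is $G_{st}$ computed from $Z$. It is bounded by $2n^2$, because $(p_Z(Z_s,Z_t)/n)_{s,t}$ is an orthogonal projection. Products containing the factor $\chi$ are understood as zero when $\chi=0$.

**Lemma 3.** *Fix $k\ge0$ and $\ell\ge1$. Let $J_1,\dots,J_\ell$ be disjoint index sets of size at most $K^2$. Let $Z^\sigma$, $\sigma\in\{0,1\}^\ell$, be local samples such that $Z_t^\sigma$ depends on $\sigma$ only through $\sigma_i$ if $t\in J_i$, and not at all otherwise. Put $H^\sigma=H(Z^\sigma)$ and, for local vectors $y_1,\dots,y_{2k}$,*
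$$\Phi(\sigma)=\chi(H^\sigma)\prod_{i=1}^kG_{Z^\sigma}(y_{2i-1},y_{2i}).$$
*On an overwhelming event the following hold.*

*(a) If $\tau\in\mathcal T$ and $\chi_\tau(H^\sigma)>0$ for some $\sigma$, then $\Gamma_\tau(H^\sigma)\le3L$ for all $\sigma$, and all $Q_\tau(H^\sigma)$ have the same rank.*

*(b) $\big|\sum_\sigma(-1)^{\sigma_1+\dots+\sigma_\ell}\Phi(\sigma)\big|\le c\,n^{2k-\ell\epsilon/8}$.*

*Proof.* The mean and the uncentered second moment of $Z^\sigma$ are affine in $\sigma$. This defines $H^\sigma$ as a polynomial on $\mathbb C^\ell$. For $\sigma\in[0,1]^\ell$ it is the covariance operator of a probability measure, and hence nonnegative.

Call $\tau\in\mathcal T$ active if $\chi_\tau(H^{\sigma^0})>0$ at some vertex $\sigma^0$ of the cube, and then put $D=|H^{\sigma^0}-\tau|$. By Lemma 2(b), the $y_i$ and all members of all the samples satisfy $\|D^{-1/2}y\|^2\prec L$. On the polydisc $\max_i|\sigma_i|\le n^{\epsilon/4}$ we therefore have
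$$\|D^{-1/2}(H^\sigma-H^{\sigma^0})D^{-1/2}\|_{tr}\prec n^{\epsilon/4}L/n=n^{-\epsilon/4}.$$
Lemma 1(b) gives (a). It also shows that $\Gamma_\tau(H^\sigma)/L$ and $p_{Z^\sigma}(y_i,y_j)/n$ extend to bounded holomorphic functions on the polydisc, with the inner product extended bilinearly. By Cauchy's estimate, their derivatives of order $j$ on $[0,1]^\ell$ are $O(n^{-j\epsilon/4})$.

If no $\tau$ is active, $\Phi$ vanishes at all vertices. Otherwise omit the inactive $\tau$ from the definition of $\chi$, which changes no value at a vertex. The derivatives of order $j$ of $\chi_\tau^M$ are bounded by $cn^{-j\epsilon/4}\chi_\tau^{(M-j)_+}$. Where $\sum_\tau\chi_\tau^M\le1$, Hölder's inequality gives
$$\sum_\tau\chi_\tau^{(M-j)_+}\le|\mathcal T|^{j/M}\le cn^{j\epsilon/8}.$$
Elsewhere $\chi$ is locally constant. So the derivatives of order $j$ of $\chi(H^\sigma)$ are $O(n^{-j\epsilon/8})$.

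The sum in (b) equals $\pm\int_{[0,1]^\ell}\partial_1\cdots\partial_\ell\Phi$, and the product rule completes the proof. ∎

From now on $Z=(Z_1,\dots,Z_n)$ is the stationary sample of Section A.1, and $H=H(Z)$. Fix $k$. For $\mathbf t\in\{1,\dots,n\}^{2k}$, put
$$\phi(\mathbf t)=\mathbb E\Big[\chi(H)\prod_{i=1}^kG_Z(Z_{t_{2i-1}},Z_{t_{2i}})\Big].$$
Adjoin the end points $t_0=0$ and $t_{2k+1}=n+1$. The *pattern* of $\mathbf t$ records which pairs $(i,j)$ satisfy $|t_i-t_j|<K$, and the value of $t_i-t_j$ for these pairs. The connected components of this relation are the *clusters*. There are $K^{O(1)}$ patterns.

**Lemma 4** (Switching). *If $\mathbf t$ and $\mathbf t'$ have the same pattern, then $\phi(\mathbf t)-\phi(\mathbf t')=O(n^{-A})$ for every $A$, uniformly in $\mathbf t$ and $\mathbf t'$.*

*Proof.* Consider the directed path on the vertices $2-m,\dots,n$, with the innovation $e_t$ at vertex $t$ and with marks at $t_1,\dots,t_{2k}$. We shall rewire it into one path and some cycles of length at least $m$.

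Each such graph defines a local sample: at each vertex $1,\dots,n$, evaluate $f_m$ at the innovations of the vertex and its $m-1$ successive predecessors. The graph thus defines an analogue of $\phi$. Since the innovations are i.i.d., and $\bar Z$ and $H(Z)$ are symmetric in the sample, this analogue depends only on the isomorphism class of the marked graph.

Fix $\ell$. Take a cluster that contains neither end point, with smallest element $t_-$ and largest element $t_+$. For $1\le i\le\ell$, put
$$\alpha_i=t_--(\ell+1-i)m,\qquad\beta_i=t_++im .$$
The $i$th *switch* replaces the edges $\alpha_i\to\alpha_i+1$ and $\beta_i\to\beta_i+1$ by $\alpha_i\to\beta_i+1$ and $\beta_i\to\alpha_i+1$.

For large $n$ we have $K>2(\ell+2)m$, so the switches of different clusters act on disjoint parts of the path. The $i$th switch alters the sample only on $J_i=(\alpha_i,\alpha_i+m)\cup(\beta_i,\beta_i+m)$. These members are unaffected by the other switches, and none of them is marked. Hence Lemma 3 applies, with $\sigma_i$ indicating whether switch $i$ is performed.

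All segments between consecutive switches have length $m$, on both sides of the cluster. This leaves two cases.

* If an even number of switches is performed, a walk entering at $\alpha_1$ leaves at $\alpha_\ell+1$, and a walk entering at $\beta_1$ leaves at $\beta_\ell+1$. The marked graph is isomorphic to the one before switching.
* If an odd number is performed, the two exits are exchanged. The cluster then lies on a separate cycle of length $t_+-t_-+(\ell+1)m$, and the path is shortened by this amount. All these marked graphs are isomorphic.

Denote the two resulting expectations by $\phi_{\rm even}$ and $\phi_{\rm odd}$. Since $|\Phi|\le(2n^2)^k$ always, Lemma 3(b) gives
$$2^{\ell-1}|\phi_{\rm even}-\phi_{\rm odd}|=\Big|\mathbb E\sum_\sigma(-1)^{\sigma_1+\dots+\sigma_\ell}\Phi(\sigma)\Big|\le c\,n^{2k-\ell\epsilon/8}.$$

Cut out the at most $2k$ clusters without end points in this way, one after another. The isomorphism class of the final marked graph is determined by the pattern. As $\ell$ is arbitrary, the lemma follows. ∎

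Call $\mathbf t$ *admissible* if $|t_{2i-1}-t_{2i}|\ge K$ for all $i\le k$. This is a property of the pattern. Let $Z'$ be an independent copy of $Z$, and define
$$g_Q(y,y')=\tfrac12\big\langle Q^{1/2}(y\otimes y-C_m)Q^{1/2},\,Q^{1/2}(y'\otimes y'-C_m)Q^{1/2}\big\rangle_{HS},$$
$$\phi'(\mathbf t)=\mathbb E\Big[\chi(H)1_{\mathcal G}(H)\prod_{i=1}^kg_{Q(H)}(Z'_{t_{2i-1}},Z'_{t_{2i}})\Big].$$
By stationarity and finite memory, $\phi'(\mathbf t)$ depends only on the pattern.

**Lemma 5.** *We have $|\phi(\mathbf t)-\phi'(\mathbf t)|\le cn^{-\epsilon/9}d^{k}$ for admissible $\mathbf t$, and $|\phi(\mathbf t)-\phi'(\mathbf t)|\le cn^{-\epsilon/9}d^{2k}$ for all $\mathbf t$. This remains true if both integrands are multiplied by a bounded function of $\operatorname{rank}Q(H)$.*

*Proof.* Let $J$ be the set of indices at distance less than $K$ from one of $t_1,\dots,t_{2k}$. Let $Z^\circ$ be the sample with these members set to zero, and let $H_0=H(Z^\circ)$. We work on an overwhelming event on which $H,H_0\in\mathcal G$.

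Lemma 3 with $\ell=1$ and no factors $G$ gives $|\chi(H)-\chi(H_0)|\le cn^{-\epsilon/8}$. If one of these weights is positive, choose $\tau\in\mathcal T$ with $\chi_\tau(H)+\chi_\tau(H_0)>0$. Then $\Gamma_\tau(H_0)\le3L$, and $Q=Q_\tau(H)$ and $Q_0=Q_\tau(H_0)$ have the same rank, which lies in $\mathcal I$. The following estimates hold for all such $\tau$ by a union bound.

For marked indices $s,t$, put $r_{st}=\sqrt d$ if $|s-t|\ge K$, and $r_{st}=d$ otherwise. We claim that
$$\langle Z_s,Q_0Z_t\rangle\prec r_{st},\qquad\langle Z_s,(Q-Q_0)Z_t\rangle\prec n^{-\epsilon/2}r_{st},\tag{A.9}$$
and that the same holds with $Z_s',Z_t'$ in place of $Z_s,Z_t$. The first bound follows from (A.1), (A.4) and independence.

For the second, use (A.8) and expand
$$(H-\zeta)^{-1}-R_0=\sum_{j\ge1}R_0(-ER_0)^j,\qquad R_0=(H_0-\zeta)^{-1},\quad E=H-H_0,\quad|\zeta|=\tau .$$
By Lemma 2(b) and (A.3), the perturbation has $\vartheta\prec L/n=n^{-\epsilon/2}$. So the terms with $j>j_0=\lceil2/\epsilon\rceil$ contribute $\prec Ln^{-(j_0+1)\epsilon/2}\le n^{-\epsilon/2}$.

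For $j\le j_0$, insert (A.3). This gives $K^{O(1)}$ terms, each equal to $\pm n^{-j}$ times a product of $j+1$ factors $\langle y,R_0y'\rangle$. By Lemma 2(b), every factor is $\prec L$, uniformly on the circle. It remains to find one factor whose modulus has average $\prec r_{st}$ over the circle.

By (A.5), the average of $\|W^{-1}R_0W^{-1}\|$ is at most $c\log n$. Hence every factor has average $\prec d$, which settles the case $|s-t|<K$. For $|s-t|\ge K$ we distinguish three cases.

* If a factor contains $\bar Z$ or $\bar Z^\circ$, its average is $\prec\sqrt d$ by Lemma 2(a).
* Otherwise the factors are $\langle Z_{s_i},R_0Z_{s_{i+1}}\rangle$ along a chain $s=s_0,s_1,\dots,s_{j+1}=t$. Since $K>(j_0+2)m$, there is a first $i$ with $|s_i-s_{i+1}|\ge m$. Then $|s_i-s|\le j_0m$, so $Z_{s_i}$ is independent of $(H_0,Z_{s_{i+1}})$. By Assumption 1 and Minkowski's inequality, the average of this factor has conditional $L^q$ norm at most $c\log n\,\|WZ_{s_{i+1}}\|$. It is therefore $\prec\sqrt d$.
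* For $Z'$, the same argument applies to the first factor, because $Z_s'$ is independent of $Z$.

This proves (A.9).

By Lemma 2(a), $p_Z(Z_s,Z_t)-\langle Z_s,QZ_t\rangle\prec d/\sqrt n\le n^{-\epsilon/2}\sqrt d$. Also, $Q^{1/2}C_mQ^{1/2}$ differs in norm from the projection $Q^{1/2}HQ^{1/2}$ by an amount $\prec n^{-\epsilon/2}$, and likewise for $Q_0$ and $H_0$. Since
$$2g_Q(y,y')=\langle y,Qy'\rangle^2-\langle y,QC_mQy\rangle-\langle y',QC_mQy'\rangle+\operatorname{tr}\big[(QC_m)^2\big],\tag{A.10}$$
we conclude that
$$|G_Z(Z_s,Z_t)-g_{Q_0}(Z_s,Z_t)|+|g_Q(Z'_s,Z'_t)-g_{Q_0}(Z'_s,Z'_t)|\prec n^{-\epsilon/2}r_{st}^2 .$$
Each of the four terms is $\prec r_{st}^2$.

All integrands have polynomially bounded second moments, so the exceptional events do not affect the expectations. Up to the asserted errors, $\phi(\mathbf t)$ therefore equals
$$\mathbb E\Big[\chi(H_0)1_{\mathcal G}(H_0)\prod_ig_{Q(H_0)}(Z_{t_{2i-1}},Z_{t_{2i}})\Big],$$
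and $\phi'(\mathbf t)$ equals the same expression with $Z'$ inside the product. The two expressions coincide, because $(Z_{t_i})_{1\le i\le2k}$ is independent of $H_0$. A function of the common rank can be carried through the argument. ∎

### A.4 Non-random directions

Let $Q=Q_\tau(H')$ for a non-random $H'\in\mathcal G$. Let $\Sigma_Q$ be the long-run covariance operator of
$$x_t=2^{-1/2}Q^{1/2}(Y_t\otimes Y_t-C)Q^{1/2}.$$
We denote its eigenvalues by $\kappa_l(Q)$. At $Q=\sum_{j\le\hat d}\hat\lambda_j^{-1}\hat v_j\otimes\hat v_j$ they are the $\kappa_l$ of Section 2.3.

Let $V_0,\dots,V_N$ be independent copies of $\sum_l\kappa_l(Q)\xi_l$, and put
$$U_b^Q=\frac1n\sum_{|s-t|\ge K}a_{st}w_s^bw_t^bg_Q(Z_s',Z_t').$$

**Lemma 6.** *The following hold uniformly in $Q$.*

*(a) $\|\Sigma_Q\|_{HS}\le cd$. If $\operatorname{rank}Q\ge d$ and $d$ is large enough, then $\|\Sigma_Q\|_{HS}\ge d/c$.*

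*(b) For fixed $b_1,\dots,b_k$, we have $\mathbb E\prod_iU^Q_{b_i}=\mathbb E\prod_iV_{b_i}+o(d^k)$.*

*Proof.* (a) Write $\Sigma_Q=\sum_h\Xi_h$ with $\Xi_h=\mathbb E\,x_0\otimes x_h$. For $h\ge1$ we have $\Xi_h=\mathbb E\,x_0\otimes\Delta_h$, where $\Delta_h=x_h-x_h^{[h]}$ and $x_h^{[h]}$ is computed from $Y_h^{[h]}$.

Let primes denote independent copies. By (A.1) and (A.4), both $\|Q^{1/2}Y_0\|$ and $\langle Y_0,QY_0'\rangle$ have $L^q$ norm at most $c\sqrt d$. A factor $e^{-h/c}$ is gained if $Y_0$ is replaced by $Y_0-Y_0^{[h]}$. Expanding as in (A.10) and factoring differences of squares, we obtain
$$|\operatorname{tr}\Xi_h|=|\mathbb E\langle x_0,\Delta_h\rangle|\le cd^2e^{-h/c},\qquad \|\Xi_h\|_{HS}^2=\mathbb E\langle x_0,x_0'\rangle\langle\Delta_h,\Delta_h'\rangle\le cd^2e^{-h/c}.\tag{A.11}$$
The same holds for $h=0$ with $\Delta_0=x_0$. This gives the upper bound.

Let $r=\operatorname{rank}Q$ and $\Pi=Q^{1/2}CQ^{1/2}$. Since $H'\in\mathcal G$ and $\tau\ge1/4$, the eigenvalues of $\Pi$ on the range of $Q$ lie in $[1/2,3/2]$. Now
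$$2\operatorname{tr}\Xi_h=\mathbb E\langle Y_0,QY_h\rangle^2-\operatorname{tr}\Pi^2 .$$
This is at least $r^2/4-3r$ for $h=0$, and at least $-3r$ for every $h$. Together with (A.11), it gives $\operatorname{tr}\Sigma_Q\ge r^2/8-cr\log(2r)$. The lower bound follows because $\Sigma_Q$ has rank at most $r^2$.

(b) We have $a_{st}=a(s/n,t/n)+O(1/n)$, where the Lipschitz kernel $a$ is obtained by replacing the sums in $a_{st}$ with integrals. Let $\nu_i$ be the eigenvalues of the integral operator $a$. Writing $B_l(x)$ as the Wiener integral of $1_{\{\cdot\le x\}}-x$ shows that $\xi_l=\sum_i\nu_i(N_{l,i}^2-1)$ with independent standard normal $N_{l,i}$.

Expand $\mathbb E\prod_iU_{b_i}^Q$ as $n^{-k}$ times a sum over admissible $\mathbf t$, and give the indices $t_{2i-1},t_{2i}$ the label $b_i$. By Hölder's inequality, each term is $O(d^k)$. A term vanishes if some index is at distance at least $m$ from all others.

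Apart from $O(n^{k-1}K^{2k})$ tuples, the remaining ones consist of $k$ pairs $(t,t+h)$ with $|h|<m$, at mutual distances of at least $K$. Such a pairing never joins $2i-1$ with $2i$. Different pairs involve independent observations and independent multipliers. The multipliers of a pair have the following expected product:

* $1$ if both labels are $0$;
* $0$ if the labels differ;
* the indicator of a common block if the labels are equal and nonzero. Its average over $t$ in a full block is $1-|h|/K$.

Let $\tilde\Xi_h$ be the analogue of $\Xi_h$ for $Z$, and put
$$\Sigma^{(0)}=\sum_{|h|<m}\tilde\Xi_h,\qquad\Sigma^{(b)}=\sum_{|h|<m}(1-|h|/K)\,\tilde\Xi_h\quad(b\ge1).$$
A pairing and the links $(2i-1,2i)$ together form cycles, each with $j\ge2$ links. Sum over the lags, and replace the sums over positions with integrals, at a total cost of $O(d^kK^{O(1)}/n)$. A cycle then contributes the factor $\operatorname{tr}(a^j)\operatorname{tr}[(\Sigma^{(b)})^j]$ if all its labels equal $b$, and zero otherwise.

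We have $\|\tilde\Xi_h-\Xi_h\|_{tr}\le cd^2e^{-m/c}$, so (A.11) gives $\|\Sigma^{(b)}-\Sigma_Q\|_{HS}=o(d)$. We may therefore replace every $\Sigma^{(b)}$ by $\Sigma_Q$ at a cost of $o(d^k)$. The resulting sum over pairings is Wick's formula for $\mathbb E\prod_iV_{b_i}$. ∎

### A.5 Proofs of the main results

**Proof of Theorem 1 and of Theorem 2(a), (b).**

*Step 1: comparison of moments.* Let $U_b^Z$ be $U_b$ with $G_{st}$ replaced by $G_Z(Z_s,Z_t)$. Then
$$\mathbb E\Big[\chi(H)\prod_{i=1}^kU^Z_{b_i}\Big]=n^{-k}\sum_{\mathbf t\text{ admissible}}\mathsf a(\mathbf t)\phi(\mathbf t),\qquad \mathsf a(\mathbf t)=\mathbb E\prod_{i=1}^ka_{t_{2i-1}t_{2i}}w^{b_i}_{t_{2i-1}}w^{b_i}_{t_{2i}} .$$
We claim that, for every pattern $\mathfrak p$,
$$\Big|\sum_{\mathbf t\in\mathfrak p}\mathsf a(\mathbf t)\Big|\le n^kK^{O(1)}.\tag{A.12}$$
Write the indicator of each constraint $|t_i-t_j|\ge K$ as $1-\sum_{|h|<K}1_{\{t_i-t_j=h\}}$, and multiply out. This gives $K^{O(1)}$ sums, each restricted only by equations $t_i-t_j=h$ with $|h|<K$.

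If an index with label $0$ occurs in no equation, the sum vanishes, because $\sum_ta_{st}=0$. Otherwise, in every nonzero term, each index is within distance $K$ of another index or an end point. For label $0$ this follows from the equations. For the other labels it holds because an unmatched sign has mean zero. There are at most $n^kK^{O(1)}$ such tuples, which proves (A.12).

By Lemmas 4 and 5, on each admissible pattern $\phi-\phi'$ equals a constant of size $O(n^{-\epsilon/9}d^k)$, up to $O(n^{-A})$. By (A.12), we may thus replace $\phi$ by $\phi'$ at a cost of $o(d^k)$. Lemma 6(b), applied conditionally on $H$, now gives
$$\mathbb E\Big[\chi(H)\prod_{i=1}^k\frac{U^Z_{b_i}}d\Big]=\mathbb E\Big[\chi(H)1_{\mathcal G}(H)\prod_{i=1}^k\frac{V_{b_i}}d\Big]+o(1),\tag{A.13}$$
where the $V_b$ are formed with $Q=Q(H)$. This also holds for $k=0$. Under Rule B we now integrate over $u$.

*Step 2: comparison of distributions.* The two sides of (A.13) are the moments of two sub-probability measures on $\mathbb R^{N+1}$. Given $H$ and $u$, each $V_b/d$ is a second-order Gaussian chaos with bounded variance, so its $k$th absolute moment is at most $(ck)^k$. By the method of moments, every subsequence has a further subsequence along which both measures converge weakly to the same limit. This limit is exchangeable.

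By [5], a polynomial $P$ of degree at most two in Gaussian variables satisfies
$$\mathbb P\big(|P|\le x\|P\|_2\big)\le c\sqrt x,\qquad x>0,\tag{A.14}$$
and this extends to $L^2$ limits. By (2.1) and Lemma 6(a), the conditional variance of $V_b/d$ is bounded away from zero in probability on $\{\chi(H)>0\}$. Here we use that the $\kappa_l$ computed from $H$ and from $\hat C$ are close, as shown in Step 3. Hence the limit gives no mass to the hyperplanes $\{x_0=z\}$ and $\{x_b=x_{b'}\}$, $b\ne b'$.

It follows that the distribution functions of the coordinate $x_0$ under the two measures are uniformly close. Moreover, the rank of this coordinate is asymptotically uniform. The set $\mathcal I$ may depend on $n$, so these statements are uniform in $\mathcal I$.

*Step 3: return to the observed data.* By (A.2), $\|W(\hat C-H)W\|_{tr}\prec n^{-A}$ for every $A$. Suppose that $\Gamma_\tau\le n$ at one of these two operators. By (A.5) and Lemma 1, on an overwhelming event the two values of $\Gamma_\tau$ agree up to a factor $1+o(1)$, the ranks agree, and
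$$\|W^{-1}(Q_\tau(\hat C)-Q_\tau(H))W^{-1}\|\prec n^{-A}\quad\text{for every }A.$$
On $\{\chi(H)>0\}$ we therefore have $U_b-U_b^Z\prec n^{-A}$.

The same bound holds for the $\ell^2$ distance between the two sequences $(\kappa_l)$. To see this, let $\mathbb S$ be the long-run covariance operator of $2^{-1/2}WY_t\otimes WY_t$, which has trace $O(d^2)$, and let $\tilde Q=W^{-1}QW^{-1}$. The nonzero $\kappa_l(Q)$ are the nonzero eigenvalues of $\mathbb S^{1/2}(\tilde Q\otimes\tilde Q)\mathbb S^{1/2}$, so the Hoffman–Wielandt inequality applies.

*Step 4: removal of the weight.* Under Rule B, condition on $H\in\mathcal G$. With probability $1-O(d/n)$, the threshold $u$ is at distance at least $1/n$ from the spectrum. The sum in (A.4), restricted to this event, has expectation $O(d\log n)$. Thus $\Gamma_u(H)=O_P(d\log n)=o_P(L)$, and $\chi(H)=1_{\{\hat d\in\mathcal I\}}$ with probability tending to one.

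Under Rule A, suppose that $\hat\rho\le n^{1-\epsilon}$ and $\hat C\in\mathcal G$. Then $\hat\tau\in[0.45,1.1]$, and its distance from the spectrum is at least $n^{\epsilon-1}/c$. By (A.4), the nearest $\tau\in\mathcal T$ satisfies $\Gamma_\tau(\hat C)\le cn^{1-\epsilon}=o(L)$, and $Q_\tau(\hat C)$ has rank $d$. By Step 3, $\chi(H)=1$ on $\{\hat\rho\le n^{1-\epsilon}\}$, outside an event of vanishing probability.

With Step 2, this proves Theorem 1 and Theorem 2(a). It also gives
$$\mathbb P(\hat p\le\alpha,\ \hat\rho\le n^{1-\epsilon})\le\mathbb E\big[\chi(H)1_{\{\hat p\le\alpha\}}\big]+o(1)\le\alpha+o(1),$$
which is Theorem 2(b). ∎

**Proof of Corollary 1.** We first show that $\hat\kappa\to\kappa$ in probability. By Steps 3 and 4, it suffices to show that $\mathbb E[\chi(H)(\hat\mu_n-\kappa\nu\hat{\mathfrak d})^2]=o(d^4)$, with all quantities computed from $Z$.

Expand the square and use the second bound of Lemma 5. At a cost of $O(K^2n^{-\epsilon/9}d^4)$, we may insert $1_{\mathcal G}(H)$ and replace $\hat\mu_n$ by
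$$\frac1n\sum_{|s-t|<K}a_{st}\,g_{Q(H)}(Z_s',Z_t').$$
Given $H$, this sum has variance $O(K^3d^4/n)$ and mean $\nu\sum_l\kappa_l+o(d^2)$. The difference $\sum_l\kappa_l-\kappa\hat{\mathfrak d}$ is bounded by $cd^2$, and it is $o_P(d^2)$ by the Cauchy–Schwarz inequality. This proves $\hat\kappa\to\kappa$.

Now $\Omega_n/\hat\kappa-\nu\hat{\mathfrak d}=U_0/\hat\kappa$ and $\sum_l(\kappa_l-\kappa)\xi_l=o_P(d)$. Fix $\alpha\in(0,1)$. The normalized quantile $(F^{-1}_{\hat{\mathfrak d}}(\alpha)-\nu\hat{\mathfrak d})/d$ is bounded for $d\le\hat d\le cd$. Split this range of $\hat d$ into a bounded number of sets $\mathcal I$, on each of which the normalized quantile varies by at most $x$. Apply Theorem 1 on each set, use (A.14), and let $x\downarrow0$. This gives $\mathbb P(\Omega_n/\hat\kappa\le F_{\hat{\mathfrak d}}^{-1}(\alpha))\to\alpha$. ∎

**Verification of Example 1.** Assumption 1 follows from the Marcinkiewicz–Zygmund inequality. Put $y_j=\lambda_j^{1/2}Q^{1/2}v_j$, so that $\sum_jy_j\otimes y_j=\Pi=Q^{1/2}CQ^{1/2}$. Let $\beta=\sum_h\operatorname{cum}(z_{0,1},z_{0,1},z_{h,1},z_{h,1})$. For symmetric $F$, independence of the score processes gives
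$$\Sigma_Q(F)=\kappa\,\Pi F\Pi+\frac\beta2\sum_j\langle y_j,Fy_j\rangle\,y_j\otimes y_j .$$
At the estimated $Q$, Lemma 2(a) shows that $\Pi$ is within $o_P(1)$ of the identity on the range of $Q$. The second operator has squared Hilbert–Schmidt norm
$$\frac{\beta^2}4\sum_{i,j}\langle y_i,y_j\rangle^4\le c\beta^2\operatorname{tr}\Pi^2\le c\beta^2d.$$
This is $o(d^2)$ if $d\to\infty$ or $\beta=0$. ∎

**Proof of Proposition 1 and of Theorem 2(c).** Both covariance operators are bounded by a multiple of $C$. By (A.2) and the proof of Lemma 2(a), applied to each of the two processes, all partial sums of $WY_t$ and of $W(Y_t\otimes Y_t-\mathbb E\,Y_t\otimes Y_t)W$ have norm $\prec\sqrt{nd}$. In particular, on an overwhelming event $\hat C\in\mathcal G$, and $Q=\sum_{j\le\hat d}\hat\lambda_j^{-1}\hat v_j\otimes\hat v_j$ satisfies the first two bounds in (A.4). Moreover,
$$\frac1{\sqrt n}\sum_tb_k(t)(Y_t-\bar Y)\otimes(Y_t-\bar Y)=\frac\delta{\sqrt n}\sum_{\theta_1n<t\le\theta_2n}b_k(t)+E_k,\qquad\|WE_kW\|\prec\sqrt d .$$
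Hence $\|Q^{1/2}E_kQ^{1/2}\|_{HS}\prec d$. By the triangle inequality, $\Omega_n^{1/2}\ge c^{-1}\sqrt n\,\hat\Delta$ up to an error $\prec d$.

Finally, $\max_{s,t}|G_{st}|\prec d^2$, so $\hat\mu_n\prec d^2$. This proves the proposition. For $b\ge1$, the second moment of $U_b$ over the multipliers is at most $cK^2\max_{s,t}G_{st}^2$. Thus $U_b=o_P(n^{\gamma/2}d^2)$, which proves Theorem 2(c). ∎
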